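\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket,booktabs}
\usepackage[colorlinks]{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\ip}[2]{\langle}{\rangle}{#1,#2}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
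\numberwithin{equation}{section}

\title[Weakly entangled blocks on a small quantum computer]{Ground states and circuits with weakly entangled blocks on a quantum computer barely larger than one block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $n$ qubits be divided into blocks of at most $m$ qubits, arranged along a given path. We show that a classical computer controlling one noiseless register of $m+O(\log n)$ qubits solves the Guided Local Hamiltonian Problem to inverse-polynomial error in polynomial time, under two assumptions. The guiding state is a product of efficiently preparable block states and has inverse-polynomial overlap with a ground state, and that ground state has R\'enyi-$1/2$ entanglement entropy $O(\log n)$ across every cut of the path. No spectral gap, geometric locality or weak coupling is needed, and the entanglement inside a block is unrestricted. With mid-circuit measurement and reset, the same machine samples to inverse-polynomial error from any polynomial-size circuit whose intermediate states obey this entropy bound, however many gates cross the cuts. Previous general methods for circuit knitting have overhead exponential in the number or strength of those gates. The results extend to trees of blocks, with a qubit count that depends on the vertex degrees.
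\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%

In the Guided Local Hamiltonian Problem (GLHP) \cite{GL}, one must estimate the ground state energy of an $n$-qubit Hamiltonian to error $\varepsilon$, given a guiding state with squared overlap at least $\delta$ with a ground state $\psi$. A quantum computer with slightly more than $n$ qubits does this in polynomial time \cite{LT}. Building on Kirby et al.\ \cite{Kirby}, Chandra, Wang and Zhang \cite{CWZ} showed that the classical truncated power method (TPM) also does so when $\norm{\psi}_1$ is polynomially bounded. They asked for similar guarantees in terms of entanglement, or of other quantities that do not depend on a local basis.

Their hypothesis makes the whole ground state simple. The systems proposed for quantum computers often have a different structure: a molecule may contain several strongly correlated centers, each too hard for classical methods, that are only mildly entangled with one another. Here one does not expect to remove the quantum computer, and the question is how large it has to be. Active space methods, entanglement forging \cite{Eddins}, hybrid tensor networks \cite{Yuan} and circuit knitting \cite{BSS,Peng,PS} all pursue the hope that it need only be as large as one fragment.

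In this work, we prove that this is so, up to logarithmically many qubits. Divide the qubits into blocks of size at most $m$ and place the blocks on a path. Let $\chi(\psi)$ be the largest value, over the cuts of the path, of the squared sum of the Schmidt coefficients of $\psi$. Then $\log\chi(\psi)$ is the largest R\'enyi-$1/2$ entanglement entropy across a cut. We have $\chi(\psi)\le\norm{\psi}_1^2$, and $\chi$ is unchanged by arbitrary unitaries inside the blocks.

Assume that the input size, the Hamiltonian coefficients, $1/\varepsilon$ and $1/\delta$ are at most $\poly(n)$. We show that $m+O(\log(n\chi))$ qubits and time $\poly(n,\chi)$ suffice for two tasks:
\begin{itemize}
\item solving GLHP when $\chi(\psi)\le\chi$ and the guiding state is a product of block states given by circuits (Theorem~\ref{thm:energy});
\item simulating a quantum circuit to error $\varepsilon$ when all its intermediate states satisfy $\chi(\psi_t)\le\chi$ (Theorem~\ref{thm:circuit}). With mid-circuit measurement and reset, this includes sampling its output (Proposition~\ref{prop:readout}).
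\end{itemize}
The second statement is an analogue of Vidal's theorem on slightly entangled computations \cite{Vidal} in which each site is a whole quantum computer. Table~\ref{tab:intro} compares these results with earlier guarantees.

\begin{table}[htbp]
\centering
\begin{tabular}{llcc}
\toprule
Task & Method & Qubits & Runtime factor\\
\midrule
Energy estimation & Lin and Tong \cite{LT} & $n+O(\log n)$ & $1$\\
 & TPM, sparse guide \cite{CWZ} & $0$ & $\norm{\psi}_1^2$\\
 & Cutting $e^{-iHt}$, two blocks \cite{Sun,HL} & $m+O(1)$ & $e^{4\omega t}$, $t\gtrsim1/\varepsilon$\\
 & This work & $m+O(\log(n\chi))$ & $\chi^{O(1)}$\\
\addlinespace
Circuit simulation & Vidal \cite{Vidal} & $0$ & $2^{O(m)}r^{O(1)}$\\
 & Gate cutting \cite{BSS,Peng,PS,HL} & $m+O(1)$ & $2^{O(k)}$\\
 & This work & $m+O(\log(n\chi))$ & $\chi^{O(1)}$\\
\bottomrule
\end{tabular}
\vspace{6pt}
\caption{Resources for blocks of at most $m$ qubits on a path, omitting $\poly(n)$ factors from the runtime. Here $\omega$ is the total strength of the interactions across the cut, $t$ is the evolution time used to resolve the energy, $k$ is the number of gates between blocks, and $r\ge\chi$ is the largest Schmidt rank across a cut.}
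\label{tab:intro}
\end{table}

Three comments are in order.
\begin{enumerate}
\item The hypothesis concerns states only. The couplings between blocks may be strong, numerous and long-ranged. For energy estimation, only the ground state itself has to be weakly entangled.
\item Our polynomials have large degree, and we have not tried to reduce it. The theorems replace an exponential cost by a polynomial one and make no claim about practical performance.
\item If the blocks are single qubits, the register can be simulated classically. This extreme case gives the entanglement-based dequantization asked for in \cite{CWZ}. Our subject is the case of large blocks, whose states cannot be written down.
\end{enumerate}

We turn to the closest earlier work. Harrow and Lowe \cite{HL} point to two limitations of circuit cutting: the overhead tends to be exponential in the number of operations replaced, and it is unclear how to sample from the output. Our results remove both for weakly entangled blocks. Other approaches reduce the overhead by expanding in a weak coupling \cite{Stenger}, by choosing cuts adaptively \cite{Johnson}, or by variational training \cite{Gentinetta}. Marshall, Tura and Dunjko \cite{MTD} showed that a scheme which only modifies the crossing gates cannot efficiently detach even one qubit from a general circuit, unless $\mathsf{BPP}=\mathsf{BQP}$. Our scheme builds new circuits and uses additional qubits, so this obstruction does not apply.

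Our data structure is the hybrid tree tensor network of Yuan et al.\ \cite{Yuan}. Schuhmacher et al.\ \cite{Schuhmacher} optimize such networks by sweeps, orthonormalizing quantum tensors through measured Gram matrices and training them as variational circuits. Harada et al.\ \cite{Harada} obtain polynomial sampling overhead for tree-structured circuits, with an application to contracting a given hybrid network. To our knowledge, no earlier algorithm was proved to \emph{find} such a network in polynomial time from a promise on entanglement.

\subsection{Technical overview}

It is natural to try running TPM on a tensor network with one tensor per block, storing each tensor as a postselected quantum circuit. Every iteration then replaces a tensor by a linear combination of older ones. This can divide the postselection amplitude by a large factor, and amplitude amplification only moves the factor into the circuit size. The resulting cost bound is exponential in the number of iterations. A classical algorithm would add up the amplitudes and forget where they came from, but a block has $2^m$ amplitudes.

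Our main observation is that a tensor can be made to forget its history by \emph{optimizing} it. Both of our tasks reduce to minimizing
\[
f(x)=\ip{x}{Bx}-2\re\ip{b}{x}
\]
for a positive definite $B$ with polynomial condition number. Fix all tensors but one. The best remaining tensor solves a linear system on one block and its bonds. The other blocks enter this system only through small matrices, which we can measure and record classically. A quantum linear system solver turns the recorded matrices into a new circuit for the tensor. The size of that circuit does not depend on any earlier circuit. Since the new tensor is nearly optimal, the replacement raises $f$ by at most an additive error of our choosing. One sweep therefore resets all the circuits while keeping the progress made so far.

Such sweeps can stall, so between them we enlarge the bonds using the residual $g=b-Bx$. We keep only the large Schmidt components of $g$, which makes the bond dimensions grow additively. The discarded part may have large Euclidean norm. However, it is a sum of pieces that each have small operator norm across some cut, so it is nearly orthogonal to every weakly entangled vector. This is the matrix form of the $\ell_1$--$\ell_\infty$ estimate in \cite{CWZ}. By convexity, each round then decreases $f$ by an inverse-polynomial amount, until $x$ is almost as good as every weakly entangled vector.

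Several ingredients are borrowed. Sweeping comes from DMRG \cite{White}, and enlargement by the residual from the AMEn solver \cite{DS}. The convexity argument is the usual one for greedy low-rank optimization \cite{SGS}. Truncations that preserve overlaps with all low-rank states appear in agnostic tomography \cite{Bakshi,CMS}. The local solver is that of Childs, Kothari and Somma \cite{CKS}. What we add is the use of local optimization to bound circuit size, and a convergence proof for the whole procedure that accounts for measurement error.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Algorithm and main results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Notation and setup}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{\cdot}_*$ for the trace norm. A \emph{contraction} is a matrix of norm at most $1$. A \emph{$\xi$-isometry} is a matrix $T$ with $(1-\xi)I\preceq T^\dagger T\preceq I$. Under products and tensor products, the defects $\xi$ at most add.

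The input includes a tree with $K$ vertices and a root $o$. Vertex $u$ carries a block of $m_u\ge0$ qubits with Hilbert space $\cH_u$. Put $n\coloneqq\sum_um_u$ and $d_u\coloneqq\max\{1,\deg u\}$. Each edge splits the qubits into two sets. Let $\cS_r$ be the set of vectors, of any norm, with Schmidt rank at most $r$ across every edge. For a unit vector $\psi$ with Schmidt coefficients $s_{e,1}\ge s_{e,2}\ge\cdots$ across $e$, define
\[
\chi(\psi)\coloneqq\max_e\Bigl(\sum_is_{e,i}\Bigr)^2 .
\]

A \emph{product unitary} is an operator $U=\bigotimes_uU_u$, where $U_u$ is given by a circuit on block $u$. A \emph{product state} is a vector $U\ket{0^n}$. A \emph{product sum} is an explicit linear combination of product unitaries, or of product states. Its \emph{weight} is the sum of the absolute values of its coefficients. For example, a Hamiltonian written in the Pauli basis is a product sum, and so is a sparse vector. Any two-qubit gate is a product sum of weight at most $4$. We let $N\ge2$ bound the input size, counting $n$, $K$, all terms and all gates.

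The machine is a classical computer that can run a circuit of arbitrary noiseless one- and two-qubit gates on fresh qubits and measure the result. No quantum state is kept between runs. As in \cite{CWZ}, arithmetic has unit cost. We also treat spectral decompositions of explicit matrices as exact polynomial-time operations.

\begin{definition}[Modular algorithm]
An algorithm is \emph{$P$-modular} if it takes total time $P^{O(1)}$, and each circuit it runs has at most $m_u+O(d_u\log P)$ qubits for some vertex $u$.
\end{definition}

All implied constants are absolute. On a path, or on any tree of bounded degree, a $P$-modular algorithm uses $\max_um_u+O(\log P)$ qubits.

Give each edge $e$ a \emph{bond} space $\C^{D_e}$, stored in $\lceil\log_2D_e\rceil$ qubits. A \emph{tensor} at $u$ is a vector in $\cH_u\otimes\bigotimes_{e\ni u}\C^{D_e}$ presented as
\begin{equation}\label{eq:tensor}
t=s\,(\bra{0}_{\mathrm{anc}}\otimes I)\,\mathsf{C}\ket{0},
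\end{equation}
where $\mathsf C$ is a circuit and $s\ge0$ is the \emph{scale}. The tensor has \emph{size} at most $C$ if its scale, gate count and bond dimensions are at most $C$, and $\mathsf C$ has at most $m_u+d_u\log_2C$ qubits. In particular, $\norm t\le C$. We may read a tensor as a matrix from one of its bonds to the remaining factors. Bonds of dimension $0$ are allowed; they use no qubits and make the represented vector zero.

\begin{definition}[Frames and networks]
A \emph{frame} at a vertex $c$, with defect $\xi$, consists of a tensor at every $u\ne c$ that is a $\xi$-isometry $T_u$ when read from the bond pointing toward $c$. Contracting the branch behind an edge $e\ni c$ gives a matrix $V_e$ from $\C^{D_e}$ to the qubits of that branch. We identify the frame with the $K\xi$-isometry
\[
J\coloneqq I_{\cH_c}\otimes\bigotimes_{e\ni c}V_e .
\]
A \emph{network} is a frame together with a tensor $t$ at its center $c$. It represents the vector $Jt$.
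\end{definition}

A network is a classical object, namely a list of circuits and scales. The vector it represents is defined exactly by that list.

\subsection{Algorithm}

The algorithm takes product sums $B$ and $b$ of weight at most $W$, where $W\ge1$, such that
\begin{equation}\label{eq:promise}
\kappa^{-1}I\preceq B\preceq I,\qquad\norm b\le1 .
\end{equation}
Its aim is to minimize
\begin{equation}\label{eq:f}
f(x)\coloneqq\ip{x}{Bx}-2\re\ip bx .
\end{equation}
Up to an additive constant, $f(x)$ equals $\norm{B^{1/2}(x-B^{-1}b)}^2$. Given a rank $r\ge1$ and an accuracy $0<\zeta\le1$, set
\begin{equation}\label{eq:param}
\begin{gathered}
\rho\coloneqq\frac{\zeta}{16\kappa},\qquad
\tau\coloneqq\frac{\rho}{6K\sqrt r},\qquad
\xi\coloneqq\frac{\rho^2}{9K},\\
L\coloneqq\Bigl\lceil\frac{4\kappa}{\rho^2}\Bigr\rceil,\qquad
D\coloneqq1+L\Bigl\lceil\frac{64\kappa^2}{\tau^2}\Bigr\rceil,\qquad
\sigma\coloneqq\frac{\xi}{48\kappa K\sqrt D}.
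\end{gathered}
\end{equation}
All frames in the algorithm have defect $\xi$.

Algorithm~\ref{alg:main} uses three subroutines, which are constructed in Section~\ref{sec:aux}. \textsc{Rebuild} produces a nearly optimal center tensor for a frame. \textsc{Truncate} produces a $\xi$-isometry onto the significant part of the range of a tensor. \textsc{Expand} produces a frame that captures the current vector and the large Schmidt components of its residual.

\begin{algorithm}[htbp]
\caption{Expansion and rebuilding}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $B,b,\kappa$ satisfying \eqref{eq:promise}; a rank $r$; an accuracy $\zeta$.
\Statex \textbf{Output:} A network centered at $o$.
\State $J\gets$ the frame at $o$ with tensors $\ket{0^{m_u}}$ and all bond dimensions $1$
\State $t\gets\textsc{Rebuild}(J)$
\For{$i=1,\ldots,L$}
 \State $J\gets\textsc{Expand}(J,t)$
 \State $t\gets\textsc{Rebuild}(J)$
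 \For{each of the $2(K-1)$ steps $c\to c'$ of a depth-first tour from $o$ back to $o$}
  \State read $t$ as a matrix $S$ from the bond $cc'$
  \State put $\textsc{Truncate}(S,\sigma)$ at $c$ and delete the tensor at $c'$, giving a frame $J$ at $c'$
  \State $t\gets\textsc{Rebuild}(J)$
 \EndFor
\EndFor
\State \Return $(J,t)$
\end{algorithmic}
\end{algorithm}

\subsection{Main results}

The first theorem needs no promise on entanglement. It says that the algorithm competes with every vector of Schmidt rank at most $r$, using bonds that are polynomially larger. The other two theorems follow from it. All three algorithms succeed with probability at least $2/3$, and with probability $1-\vartheta$ at the cost of a factor $O(\log(1/\vartheta))$ in time.

\begin{theorem}[Linear systems]\label{thm:linear}
Suppose \eqref{eq:promise} holds, and let $P\coloneqq NW\kappa r/\zeta$. Algorithm~\ref{alg:main} is $P$-modular. It returns a network, with tensors of size $P^{O(1)}$ and defect at most $\zeta/K$, representing a vector $x$ such that
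\[
f(x)\le\min_{\varphi\in\cS_r}f(\varphi)+\zeta .
\]
\end{theorem}

\begin{theorem}[Ground state energy estimation]\label{thm:energy}
Let $H$ be a Hermitian product sum of weight $\alpha$ with lowest eigenvalue $E_0$. Let $v$ be a unit vector given as a product sum of weight at most $W$. Let $0<\varepsilon\le\alpha$, $\delta>0$ and $r$ be given. Suppose that some unit ground state $\psi$ satisfies
\begin{equation}\label{eq:gs}
\abs{\ip v\psi}^2\ge\delta,\qquad\dist(\psi,\cS_r)\le\frac15\sqrt{\frac{\delta\varepsilon}{\alpha}} .
\end{equation}
Then a $P$-modular algorithm, with $P\coloneqq NWr\alpha/(\delta\varepsilon)$, returns a number $\widehat E$ and a network representing a vector $x$ with $\norm x\ge1$ and
\[
E_0\le\frac{\ip x{Hx}}{\ip xx}\le\widehat E\le E_0+\varepsilon .
\]
If $\chi(\psi)\le\chi$, the distance condition holds with $r=\lceil25K\chi\alpha/(\delta\varepsilon)\rceil$.
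\end{theorem}

\begin{theorem}[Circuit simulation]\label{thm:circuit}
Let $\psi_0$ be a product state, and let $G_1,\ldots,G_\ell$ be unitaries given as product sums of weight at most $W$. Put $\psi_t\coloneqq G_t\cdots G_1\psi_0$. Let $0<\varepsilon\le1/2$ and $r$ be given, and suppose that
\[
\dist(\psi_t,\cS_r)\le\frac{\varepsilon}{8\ell}\qquad\text{for all }t .
\]
Then a $P$-modular algorithm, with $P\coloneqq NWr/\varepsilon$, returns a network representing a vector $y$ with $\norm{y-\psi_\ell}\le\varepsilon$. If $\chi(\psi_t)\le\chi$ for all $t$, the distance condition holds with $r=\lceil64K\ell^2\chi/\varepsilon^2\rceil$.
\end{theorem}

The networks returned by these theorems can be measured as follows.

\begin{proposition}[Readout]\label{prop:readout}
Let a network with tensors of size at most $C$ and defect $\xi\le1/(2K)$ represent a vector $x$ with $\norm x\ge1/2$. Let $0<\theta<1$ and $P\coloneqq NC/\theta$.
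\begin{enumerate}
\item A $P$-modular algorithm estimates the expectation of any given product unitary in the state $x/\norm x$ to error $\theta$.
\item With mid-circuit measurement and reset, one can sample a computational basis measurement of all $n$ qubits of $x/\norm x$, to total variation distance $2K\xi+\theta$, in time $P^{O(1)}$. This uses $\max_um_u+O(\log P)$ qubits on a path, and $\max_um_u+O(\max_ud_u\cdot\log(2K)\log P)$ qubits on a general tree.
\end{enumerate}
\end{proposition}

In all three theorems, $K\xi$ can be made any inverse polynomial by lowering $\zeta$ in the calls to Algorithm~\ref{alg:main}. Thus Theorem~\ref{thm:circuit} lets us sample the output of the circuit to error $O(\varepsilon)$. If $H$ has a unique ground state and spectral gap $\Delta$, the state $x/\norm x$ in Theorem~\ref{thm:energy} has squared overlap at least $1-\varepsilon/\Delta$ with $\psi$, so we can measure the ground state too.

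Theorem~\ref{thm:linear} is proved in Section~\ref{sec:linear}, and Theorems~\ref{thm:energy} and~\ref{thm:circuit} in Section~\ref{sec:apps}. Proposition~\ref{prop:readout} is proved in Appendix~\ref{app:readout}.

\subsection{Cost of the elementary operations}

We handle tensors at a vertex $u$ through three standard operations.
\begin{enumerate}
\item[(O1)] \emph{Apply a given circuit to $\cH_u$ and explicit matrices to the bonds.} After division by its norm, a $D'\times D''$ matrix is a corner of a unitary on $O(\log(2D'D''))$ qubits, which has a circuit of $\poly(D'D'')$ gates. The scale is multiplied by the product of the norms of the matrices. In every use below, at most one of them is not a contraction. Fixing a bond index is a special case.
\item[(O2)] \emph{Form a linear combination $\sum_{j=1}^ka_jt_j$.} The linear combination of unitaries method \cite{CW} does this with scale $\sum_j\abs{a_j}s_j$, polynomially many gates and $O(\log k)$ additional qubits. The summands share their ancillas.
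\item[(O3)] \emph{Estimate $\ip t{t'}$ to error $\theta$.} Give the two circuits separate ancillas, so that $\ip t{t'}=ss'\bra0\mathsf C^\dagger\mathsf C'\ket0$, and repeat the Hadamard test. For tensors of size at most $C$, this is $(NC/\theta)$-modular.
\end{enumerate}
One use of (O1) or (O2) turns sizes at most $C$ into a size polynomial in $N$, $C$ and the dimensions, norms and coefficients involved. We may therefore nest these operations only a bounded number of times.

The only randomness is in (O3). With a logarithmic factor of extra repetitions, a union bound makes all estimates as accurate as requested with probability $1-\vartheta$. We condition on this event from now on. Outside it, the algorithm aborts if it would exceed its resource bounds.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Linear systems}\label{sec:linear}
%%%%%%%%%%%%%%%%%%%%%%%%

Our progress measure is $f(x)-f_r$, where $f_r\coloneqq\min_{\cS_r}f$. The minimum exists because $\cS_r$ is closed and $f$ is coercive. Throughout this section, $P=NW\kappa r/\zeta$. Every parameter in \eqref{eq:param}, and its reciprocal, is at most $P^{O(1)}$.

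We record three consequences of \eqref{eq:promise}. With $g\coloneqq b-Bx$,
\begin{equation}\label{eq:taylor}
f(x+y)=f(x)-2\re\ip gy+\ip y{By}.
\end{equation}
Since $f(y)\ge\norm y^2/\kappa-2\norm y$,
\begin{equation}\label{eq:bounds}
f\ge-\kappa,\qquad f(y)\le0\Rightarrow\norm y\le2\kappa,\qquad f(y)\le1\Rightarrow\norm y\le3\kappa .
\end{equation}
Finally, whenever $\norm y,\norm{y'}\le7\kappa$,
\begin{equation}\label{eq:lip}
\abs{f(y)-f(y')}\le(\norm y+\norm{y'}+2)\norm{y-y'}\le16\kappa\norm{y-y'} .
\end{equation}

\subsection{Auxiliary estimates}\label{sec:aux}

The first two lemmas are finite-sample versions of contraction and orthonormalization for hybrid networks; compare \cite{Yuan,Schuhmacher,Harada}. Lemma~\ref{lem:rebuild} is the step that resets circuit size. Lemmas~\ref{lem:expand} and~\ref{lem:descent} supply the progress.

\begin{lemma}[Contraction]\label{lem:contract}
Consider two families of tensors of size at most $C$ on a rooted subtree. Suppose each tensor is a contraction when read from the bond above it, where the top bond may be trivial. Let $V,V'$ be the resulting matrices from the top bond to the qubits of the subtree. For $0<\theta<1$, an $(NC/\theta)$-modular algorithm computes an explicit contraction within distance $\theta$ of $V^\dagger V'$.
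\end{lemma}

\begin{proof}
Let $E_u$ be the corresponding matrix for $u$ and its descendants. Then
\[
E_u=T_u^\dagger\Bigl(I_{\cH_u}\otimes\bigotimes_{w\text{ child of }u}E_w\Bigr)T'_u .
\]
Proceed from the leaves. Substituting the contractions $\widetilde E_w$ already found gives a contraction, whose entries can be estimated by (O1) and (O3). Estimate it to operator norm error $\theta'\coloneqq\theta/(2K)$ and divide by $1+\theta'$. The result $\widetilde E_u$ is a contraction. Replacing the tensor factors one at a time gives
\[
\norm{\widetilde E_u-E_u}\le2\theta'+\sum_w\norm{\widetilde E_w-E_w}.
\]
The error at the top is therefore at most $2K\theta'=\theta$.
\end{proof}

The lemma also gives inner products between networks, because a center tensor divided by its size bound is a contraction. A product unitary can be absorbed into the tensors by (O1). In particular, we can estimate $f$ on any network.

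\begin{lemma}[\textsc{Truncate}]\label{lem:truncate}
Let $S$ be a tensor of size at most $C$, read as a matrix from one bond, and let $0<\nu\le1$. A $(PC/\nu)$-modular algorithm returns a tensor $T=\textsc{Truncate}(S,\nu)$ of size $\poly(NC/\nu)$ that is a $\xi$-isometry and satisfies
\[
\norm{(I-TT^\dagger)S}\le2\nu .
\]
The number of columns of $T$ is at most the number of eigenvalues of $SS^\dagger$ that are at least $\nu^2/2$.
\end{lemma}

\begin{proof}
Let $\theta\coloneqq\min\{\xi/2,\nu/(4C)\}\le1/2$. Compute a Hermitian matrix $\Gamma$ with $\norm{\Gamma-S^\dagger S}\le\theta\nu^2$. Let the columns of $Z$ be orthonormal eigenvectors of $\Gamma$ for all its eigenvalues that are at least $\nu^2$, and let $\Lambda$ be the diagonal matrix of these eigenvalues. Define
\[
T\coloneqq(1+\theta)^{-1/2}SZ\Lambda^{-1/2}.
\]
This is one use of (O1), with a matrix of norm at most $1/\nu$. Weyl's inequality gives the bound on the number of columns.

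We have $\norm{(1+\theta)T^\dagger T-I}\le\theta$, so $T$ is a $2\theta$-isometry. Hence $I-TT^\dagger$ is a contraction, and it has norm at most $2\theta$ on the range of $T$. That range contains the range of $SZZ^\dagger$. Also, $\norm{S(I-ZZ^\dagger)}^2\le(1+\theta)\nu^2$. Therefore
\[
\norm{(I-TT^\dagger)S}\le2\theta C+\sqrt{1+\theta}\,\nu\le2\nu.\qedhere
\]
\end{proof}

\begin{lemma}[\textsc{Rebuild}]\label{lem:rebuild}
Let $J$ be a frame at $c$ with bond dimensions at most $D$ and tensors of size at most $C$. A $PC$-modular algorithm returns a tensor $t=\textsc{Rebuild}(J)$ with
\[
f(Jt)\le\min_zf(Jz)+\xi ,
\]
where $z$ ranges over all vectors in the domain of $J$. The size of $t$ is $P^{O(1)}$, \emph{independently of $C$}.
\end{lemma}

\begin{proof}
Put $B_J\coloneqq J^\dagger BJ$ and $b_J\coloneqq J^\dagger b$. Since $K\xi\le1/2$, we have $(2\kappa)^{-1}I\preceq B_J\preceq I$. The minimizer is $z_\star=B_J^{-1}b_J$, which has norm at most $2\kappa$. Moreover, $f(Jz)-f(Jz_\star)\le\norm{z-z_\star}^2$. It thus suffices to achieve $\norm{t-z_\star}\le\sqrt\xi$.

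\emph{Recording the other blocks.} Write $B=\sum_ja_jU_j$ and $b=\sum_ja'_jU'_j\ket0$. Let $U_{j,e}$ and $U'_{j,e}$ denote the factors acting on the branch behind $e$. Then
\[
B_J=\sum_ja_j\,U_{j,c}\otimes\bigotimes_{e\ni c}V_e^\dagger U_{j,e}V_e,\qquad
b_J=\sum_ja'_j\,U'_{j,c}\ket0\otimes\bigotimes_{e\ni c}V_e^\dagger U'_{j,e}\ket0 .
\]
Let $\theta\coloneqq\sqrt\xi/(24\kappa^2)$. By Lemma~\ref{lem:contract}, replace each bond factor by an explicit contraction within distance $\theta/(KW)$ of it. Take the Hermitian part of the first sum. This gives $\widetilde B$ and $\widetilde b$ within distance $\theta$ of $B_J$ and $b_J$. In particular, $\widetilde B\succeq(4\kappa)^{-1}I$ and $\norm{\widetilde b}\le2$, and
\begin{equation}\label{eq:perturb}
\norm{\widetilde B^{-1}\widetilde b-z_\star}
=\norm[\big]{\widetilde B^{-1}\bigl(\widetilde b-b_J+(B_J-\widetilde B)z_\star\bigr)}
\le4\kappa(\theta+2\kappa\theta)\le\frac{\sqrt\xi}2 .
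\end{equation}
The rest of the construction uses only these explicit matrices and the input circuits on block $c$. It does not use the circuits of $J$.

\emph{Building the circuit.} The matrix $A\coloneqq\widetilde B/W$ is a combination of at most $2N$ terms, with total weight at most $1$. Each term is a circuit on $\cH_c$ tensored with explicit contractions on the bonds. As in (O1) and (O2), $A$ has an exact block-encoding with $\poly(ND)$ gates and $O(d_c\log(ND))$ qubits besides the block. Similarly, $\widetilde b$ is a tensor of size $\poly(NWD)$.

The spectrum of $A$ lies in $[1/(4\kappa W),1]$. Following \cite{CKS}, consider the polynomial
\[
q(y)\coloneqq\frac{1-(1-y^2)^k}{y},\qquad k\coloneqq\Bigl\lceil16\kappa^2W^2\log\frac{16\kappa}{\sqrt\xi}\Bigr\rceil ,
\]
where the logarithm is natural, and set $t\coloneqq q(A)\widetilde b/W$. Then
\[
\norm{t-\widetilde B^{-1}\widetilde b}=\norm{(I-A^2)^k\widetilde B^{-1}\widetilde b}\le8\kappa\,e^{-k/(4\kappa W)^2}\le\frac{\sqrt\xi}2 .
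\]
Together with \eqref{eq:perturb}, this is the required accuracy.

The polynomial $q$ has degree less than $2k$ and satisfies $\abs q\le k$ on $[-1,1]$. So each of its Chebyshev coefficients is at most $2k$ in absolute value. The $i$th Chebyshev polynomial of a block-encoded Hermitian matrix is block-encoded exactly by $i$ alternating uses of the encoding and its inverse, separated by reflections on the same ancillas \cite{GSLW}. Applying these circuits to $\widetilde b$ and using (O2) once presents $t$ in the form \eqref{eq:tensor}, with size $\poly(NWDk)=P^{O(1)}$.
\end{proof}

\begin{lemma}[\textsc{Expand}]\label{lem:expand}
Let $x$ be represented by a network centered at $o$, with bond dimensions $D_e\le D$ and tensors of size at most $C$. Let $g\coloneqq b-Bx$. A $PC$-modular algorithm returns a frame $J'$ at $o$, with tensors of size $\poly(PC)$ and bond dimensions
\begin{equation}\label{eq:growth}
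D'_e\le D_e+4\norm g^2/\tau^2 ,
\end{equation}
such that $\Pi\coloneqq J'J'^\dagger$ satisfies
\begin{align}
\norm{(I-\Pi)x}&\le3K\sqrt D\,\sigma,\label{eq:keepx}\\
\abs{\ip\varphi{(I-\Pi)g}}&\le3K\sqrt r\,\tau\norm\varphi\qquad\text{for all }\varphi\in\cS_r .\label{eq:keepg}
\end{align}
\end{lemma}

\begin{proof}
For $u\ne o$, let $[y]_u$ be the vector $y$ written as a matrix, with rows indexed by the subtree of $u$ and columns by its complement. We process the vertices other than $o$, children before parents. On reaching $u$, we have already built the new branch matrices $V'_w$ of its children. Let $e$ be the edge above $u$, and define
\[
F\coloneqq I_{\cH_u}\otimes\bigotimes_wV'_w,\qquad X\coloneqq F^\dagger[x]_u,\qquad Y\coloneqq F^\dagger[g]_u,\qquad
\Theta\coloneqq\frac{XX^\dagger}{\sigma^2}+\frac{YY^\dagger}{\tau^2}.
\]
These matrices are defined exactly by the tensors that were actually built.

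\emph{A tensor $S$ with $\norm{SS^\dagger-\Theta}\le1/4$.} List the vector $x$, the vectors $U_jx$ for the terms of $B$, and the product states in $b$ as $y_1,y_2,\ldots$. There are $O(N)$ of them, and both $x$ and $g$ are combinations of them with known coefficients of magnitude at most $W$. Each has a network centered at $o$ whose other tensors are contractions. Cutting that network at $e$ gives
\[
y_j=\sum_ap_{j,a}\otimes q_{j,a},
\]
where $a$ is the bond index, $p_{j,a}$ lives on the subtree of $u$, and $q_{j,a}$ lives on the complement. Here $\norm{p_{j,a}}\le1$ and $\norm{q_{j,a}}\le C$.

Let $S_0$ be the matrix with the $O(ND)$ columns $F^\dagger p_{j,a}$. Then $\Theta=S_0\Gamma S_0^\dagger$, where $\Gamma\succeq0$ and each entry of $\Gamma$ is a known multiple of an inner product $\ip{q_{j',a'}}{q_{j,a}}$. Both $\norm{S_0}$ and $\norm\Gamma$ are at most $\poly(PC)$.

Fixing an output index of a contraction leaves a contraction. So Lemma~\ref{lem:contract}, applied to the complement, estimates $\Gamma$. Taking the Hermitian part and deleting negative eigenvalues gives an estimate $\widetilde\Gamma\succeq0$ with at most twice the error.

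Next, let $T_{j,u}$ and $V_{j,w}$ be the tensor at $u$ and the branch matrices in the network of $y_j$. Then
\[
F^\dagger p_{j,a}=\Bigl(I_{\cH_u}\otimes\bigotimes_wV_w'^\dagger V_{j,w}\Bigr)T_{j,u}\ket a .
\]
Replace each $V_w'^\dagger V_{j,w}$ by an explicit contraction from Lemma~\ref{lem:contract}. Assembling the columns by (O1) and (O2) gives a tensor $\widetilde S_0$. Set $S\coloneqq\widetilde S_0\widetilde\Gamma^{1/2}$. By the norm bounds above, accuracy $1/\poly(PC)$ in all estimates ensures $\norm{SS^\dagger-\Theta}\le1/4$.

\emph{The new tensor.} Let $T\coloneqq\textsc{Truncate}(S,1)$ be the new tensor at $u$, so that $V'_u=FT$. It has $O(ND)$ columns. It is built by a bounded number of nested operations from the old tensor at $u$, input circuits and explicit matrices. The new circuits at the children are not part of it. Its size is therefore $\poly(PC)$, with the same polynomial at every depth of the tree.

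Since $I-TT^\dagger$ is a contraction, Lemma~\ref{lem:truncate} gives $\norm{(I-TT^\dagger)\Theta(I-TT^\dagger)}\le4+1/4$. Hence
\begin{equation}\label{eq:local}
\norm{(I-TT^\dagger)X}\le3\sigma,\qquad\norm{(I-TT^\dagger)Y}\le3\tau .
\end{equation}
The number of columns of $T$ is at most the number of eigenvalues of $\Theta$ that are at least $1/4$. Now $X$ has rank at most $D_e$, and $\norm Y_F\le\norm g$. By Weyl's inequality, the $(D_e+i)$th largest eigenvalue of $\Theta$ is at most $\norm g^2/(i\tau^2)$. This proves \eqref{eq:growth}.

\emph{Summing over the tree.} After $i$ vertices have been processed, let $\Pi_i$ act as $V'_wV_w'^\dagger$ on each maximal processed subtree, and as the identity elsewhere. Then $\Pi_0=I$ and $\Pi_{K-1}=\Pi$. If $u$ is the $i$th vertex, then
\[
\Pi_{i-1}-\Pi_i=F(I-TT^\dagger)F^\dagger\otimes O
\]
for a contraction $O$ on the complement of the subtree of $u$. Thus, for every $y$,
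\[
[(\Pi_{i-1}-\Pi_i)y]_u=F(I-TT^\dagger)F^\dagger[y]_uO^{\mathsf T}.
\]
For $y=x$, this matrix has rank at most $D$ and, by \eqref{eq:local}, norm at most $3\sigma$. So its Frobenius norm is at most $3\sqrt D\sigma$. For $y=g$, it has norm at most $3\tau$. So its inner product with $[\varphi]_u$ has magnitude at most $3\tau\norm{[\varphi]_u}_*\le3\tau\sqrt r\norm\varphi$. Summing over $i$ proves \eqref{eq:keepx} and \eqref{eq:keepg}.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
In Lemma~\ref{lem:expand}, suppose that the center tensor of $x$ was returned by \textsc{Rebuild}. Then $\norm x\le3\kappa$, $\norm g\le4\kappa$, and
\begin{equation}\label{eq:descent}
\min_zf(J'z)\le f(x)-\norm{\Pi g}^2+\xi .
\end{equation}
Moreover, if $f(x)-f_r\ge\zeta/2$, then $\norm{\Pi g}\ge\rho$.
\end{lemma}

\begin{proof}
Every multiple of $x$ lies in the range of the old frame, so $f(x)\le f(sx)+\xi$ for all real $s$. Taking $s=0$ and using \eqref{eq:bounds} gives the two norm bounds. Optimizing over $s$ by means of \eqref{eq:taylor} gives
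\begin{equation}\label{eq:orth}
\abs{\re\ip gx}\le\sqrt{\xi\ip x{Bx}}\le3\kappa\sqrt\xi\le\kappa\rho .
\end{equation}

Since $0\preceq\Pi\preceq I$ and $B\preceq I$, equation \eqref{eq:taylor} gives
\[
f(x+\Pi g)\le f(x)-2\ip g{\Pi g}+\norm{\Pi g}^2\le f(x)-\norm{\Pi g}^2 .
\]
The vector $\Pi(x+g)$ lies in the range of $J'$. By \eqref{eq:keepx}, it is within $3K\sqrt D\sigma=\xi/(16\kappa)$ of $x+\Pi g$. Both vectors have norm at most $7\kappa$, so \eqref{eq:lip} proves \eqref{eq:descent}.

Now let $\varphi\in\cS_r$ attain $f_r$. Since $0\in\cS_r$, we have $f_r\le0$ and so $\norm\varphi\le2\kappa$. By \eqref{eq:taylor}, \eqref{eq:keepg} and \eqref{eq:orth},
\[
f(x)-f_r\le2\re\ip g{\varphi-x}\le4\kappa\norm{\Pi g}+12\kappa K\sqrt r\,\tau+2\kappa\rho=4\kappa\bigl(\norm{\Pi g}+\rho\bigr).
\]
As $\zeta/2=8\kappa\rho$, the last claim follows.
\end{proof}

\subsection{Correctness proof for linear systems}

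\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We bound the bond dimensions, then the progress, and finally the resources.

\emph{Bond dimensions.} A step of the tour never enlarges a bond. By \eqref{eq:growth} and Lemma~\ref{lem:descent}, an expansion enlarges each bond by at most $64\kappa^2/\tau^2$. By induction, all bond dimensions are at most $D$ throughout, so the lemmas apply.

\emph{Progress.} Consider a step $c\to c'$ of the tour, starting from a vector $x$ with center tensor $S$. That tensor came from \textsc{Rebuild}, so $\norm x\le3\kappa$. Let $T=\textsc{Truncate}(S,\sigma)$, and let $x'$ be obtained from $x$ by replacing $S$ with $TT^\dagger S$. Since frames are contractions,
\[
\norm{x-x'}\le\norm{(I-TT^\dagger)S}_F\le2\sqrt D\sigma\le\frac{\xi}{16\kappa}.
\]
Absorbing the matrix $T^\dagger S$ into the old tensor at $c'$ shows that $x'$ lies in the range of the new frame. By \eqref{eq:lip} and Lemma~\ref{lem:rebuild}, the step raises $f$ by at most $2\xi$.

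Let $x_i$ be the vector after $i$ rounds, and put $h_i\coloneqq f(x_i)-f_r$. Let $g$ and $\Pi$ refer to the expansion of $x_i$. Combining \eqref{eq:descent}, the call to \textsc{Rebuild} at the root, and the $2(K-1)$ steps of the tour,
\[
h_{i+1}\le h_i-\norm{\Pi g}^2+4K\xi\le h_i-\norm{\Pi g}^2+\rho^2/2 .
\]
If $h_i\ge\zeta/2$, Lemma~\ref{lem:descent} gives $h_{i+1}\le h_i-\rho^2/2$. Otherwise, $h_{i+1}\le\zeta/2+\rho^2/2\le\zeta$. Initially $h_0\le\xi+\kappa\le2\kappa$. By induction,
\[
h_i\le\max\{\zeta,\;2\kappa-i\rho^2/2\},
\]
and the choice of $L$ gives $h_L\le\zeta$.

\emph{Resources.} By Lemma~\ref{lem:rebuild}, every rebuilt tensor has size at most $C_1=P^{O(1)}$, in every round. By Lemma~\ref{lem:truncate}, its truncation has size at most $C_2=\poly(NC_1/\sigma)$. We take $C_2\ge C_1$ large enough to cover the initial frame as well.

The tour visits every vertex. At its end, the root holds a rebuilt tensor, and every other vertex holds the truncation of a rebuilt tensor. Thus every call to \textsc{Expand} receives tensors of size at most $C_2$ and returns tensors of size at most $C_3=\poly(PC_2)$. These are all deleted during the next tour. So every tensor that ever occurs has size $P^{O(1)}$. Each of the $O(KL)$ subroutine calls is therefore $P$-modular, and so is the algorithm. Finally, the defect $\xi$ is at most $\zeta/K$.
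\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Ground state energy estimation and circuit simulation}\label{sec:apps}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Auxiliary estimate}

The following bound is standard \cite{VC,Grasedyck}. It gives the last sentences of Theorems~\ref{thm:energy} and~\ref{thm:circuit}.

\begin{lemma}[Low-rank approximation]\label{lem:lowrank}
Every unit vector $\psi$ satisfies $\dist(\psi,\cS_r)^2\le\sum_e\sum_{i>r}s_{e,i}^2\le K\chi(\psi)/r$.
\end{lemma}

\begin{proof}
Let $R_e$ project onto the first $r$ Schmidt vectors of $\psi$ on the side of $e$ away from the root. Apply these projectors to $\psi$ in order of increasing depth. After $R_e$ is applied, the rank across $e$ is at most $r$. Every later projector acts on only one side of $e$, so the final vector is in $\cS_r$. For any $y$,
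\[
\norm{\psi-R_ey}^2\le\norm{(I-R_e)\psi}^2+\norm{\psi-y}^2,
\]
which gives the first inequality. The second follows from $\sum_{i>r}s_{e,i}^2\le s_{e,r}\sum_is_{e,i}\le\chi(\psi)/r$.
\end{proof}

\begin{remark}[Other R\'enyi entropies]\label{rem:renyi}
If the R\'enyi entropy of order $a\in(0,1)$ across $e$ is at most $S_a$, the same calculation bounds the tail by $(\exp(S_a)/r)^{(1-a)/a}$. So an $O(\log n)$ bound on the entropy of any fixed order below $1$ also gives a polynomial rank $r$.
\end{remark}

\subsection{Correctness proof for ground state energy estimation}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
Let $\mu\coloneqq\delta\varepsilon/25$. For $E=-\alpha-\mu,\,-\alpha,\,-\alpha+\mu,\ldots$ in turn, run Algorithm~\ref{alg:main} with
\[
B\coloneqq\frac{H-EI}{3\alpha},\qquad b\coloneqq v,\qquad\kappa\coloneqq\frac{3\alpha}\mu,\qquad\zeta\coloneqq\frac12 .
\]
Estimate $f(x)$ for the output $x$ to error $\alpha/\varepsilon$. If the estimate is at most $-8\alpha/\varepsilon$, stop and return $x$ and $\widehat E\coloneqq E+\varepsilon$.

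Let $E_\star$ be the grid point with $\mu\le E_0-E_\star<2\mu$. For every grid point $E\le E_\star$, the operator $B$ has weight at most $1$ and satisfies \eqref{eq:promise}. There are $O(\alpha/\mu)$ such points.

We claim that the procedure stops no later than $E_\star$. Choose $\varphi\in\cS_r$ with $\norm{\varphi-\psi}\le\sqrt{\mu/\alpha}\le\sqrt\delta/5$, as \eqref{eq:gs} allows. Then $\abs{\ip v\varphi}^2\ge16\delta/25$ and $\norm\varphi\le6/5$. Since $H-E_0I$ annihilates $\psi$ and has norm at most $2\alpha$,
\[
\ip\varphi{(H-E_\star I)\varphi}\le2\alpha\norm{\varphi-\psi}^2+2\mu\norm\varphi^2\le5\mu .
\]
The set $\cS_r$ is closed under complex scaling. So, at $E=E_\star$,
\[
f_r\le-\frac{\abs{\ip v\varphi}^2}{\ip\varphi{B\varphi}}\le-\frac{16\delta}{25}\cdot\frac{3\alpha}{5\mu}=-\frac{48\alpha}{5\varepsilon}.
\]
As $\alpha/\varepsilon\ge1$, Theorem~\ref{thm:linear} gives $f(x)\le-9\alpha/\varepsilon$, and the test is passed. In particular, Algorithm~\ref{alg:main} is never called on an input that violates \eqref{eq:promise}.

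Suppose the procedure stops at $E\le E_\star$. Then $f(x)\le-7\alpha/\varepsilon$. Since $f(x)\ge-2\norm x$, we have $\norm x\ge1$. With $R\coloneqq\ip x{Bx}/\ip xx>0$,
\[
f(x)\ge R\norm x^2-2\norm x\ge-1/R .
\]
Hence $R\le\varepsilon/(7\alpha)$, and
\[
E_0\le\frac{\ip x{Hx}}{\ip xx}=E+3\alpha R\le E+\varepsilon\le E_0+\varepsilon .
\]
The resource bound follows from Theorem~\ref{thm:linear} and Lemma~\ref{lem:contract}.
\end{proof}

\subsection{Correctness proof for circuit simulation}

We solve for the entire history of the computation at once. This uses a clock construction of the kind that shows matrix inversion to be $\mathsf{BQP}$-hard \cite{HHL}.

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
Let $Q$ be the power of two with $\ell<Q\le2\ell$, and put $G_t\coloneqq I$ for $\ell<t<Q$. Add a clock of $\log_2Q$ qubits to the root block. Define
\[
M\coloneqq I-\sum_{t=1}^{Q-1}\ket t\!\bra{t-1}\otimes G_t,\qquad
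x_\star\coloneqq\sum_{t=0}^{Q-1}\ket t\otimes\psi_t,\qquad
b_0\coloneqq\ket0\otimes\psi_0 .
\]
Then $Mx_\star=b_0$ and $M^\dagger b_0=b_0$. The operator $I-M$ is a contraction whose $Q$th power is zero, so $\norm M\le2$ and $\norm{M^{-1}}\le Q$. Consequently, $B\coloneqq M^\dagger M/4$ and $b\coloneqq b_0/4$ satisfy \eqref{eq:promise} with $\kappa=4Q^2$. Expanding the clock operators in the Pauli basis writes $B$ as a product sum with input size $\poly(N)$ and weight $\poly(NW)$. The objective is
\[
f(x)=\tfrac14\bigl(\norm{Mx-b_0}^2-1\bigr).
\]

Choose $\varphi_t\in\cS_r$ within $\varepsilon/(8\ell)\le\varepsilon/(4Q)$ of $\psi_t$. The vector $\varphi\coloneqq\sum_t\ket t\otimes\varphi_t$ lies in $\cS_{Qr}$, and
\[
\norm{M\varphi-b_0}^2\le4\norm{\varphi-x_\star}^2\le\frac{\varepsilon^2}{4Q}.
\]
Run Algorithm~\ref{alg:main} with rank $Qr$ and $\zeta\coloneqq\varepsilon^2/(16Q)$. By Theorem~\ref{thm:linear}, its output satisfies $\norm{Mx-b_0}^2\le\varepsilon^2/(2Q)$.

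Let $y\coloneqq(\bra\ell\otimes I)x$. A network for $y$ is obtained by postselecting the clock in the root tensor. Write $Mx-b_0=\sum_t\ket t\otimes z_t$. Solving $M(x-x_\star)=Mx-b_0$ forward in time gives $y-\psi_\ell=\sum_{t\le\ell}G_\ell\cdots G_{t+1}z_t$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:certificate}
\norm{y-\psi_\ell}\le\sqrt Q\,\norm{Mx-b_0},
\end{equation}
which is at most $\varepsilon$.
\end{proof}

\begin{remark}[Checking the simulation]
Inequality \eqref{eq:certificate} holds without any promise on entanglement, and its right-hand side equals $\sqrt{Q(4f(x)+1)}$, which we can estimate. So $r$ need not be known in Theorem~\ref{thm:circuit}. One can double it until the measured bound is small enough.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparing to other algorithms}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Ground state energy estimation}

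In this subsection, $N$, $W$, $\alpha/\varepsilon$ and $1/\delta$ are at most $\poly(n)$. Two choices of tree illustrate Theorem~\ref{thm:energy}.

\emph{An active space.} Put $m$ active qubits at one end of a path, and give each remaining qubit its own vertex. Write $\psi=\sum_y\psi_y\otimes\ket y$, where $y$ ranges over the configurations of the inactive qubits. Each summand has rank at most one across every edge, so
\[
\chi(\psi)\le\Bigl(\sum_y\norm{\psi_y}\Bigr)^2\le\norm\psi_1^2 .
\]
If the middle quantity is polynomial, then $m+O(\log n)$ qubits suffice to estimate the energy of the full Hamiltonian in polynomial time, including the contribution of the inactive qubits. The sparsity hypothesis of \cite{CWZ} is thus needed only outside the active space. Fermionic Hamiltonians are covered, since Jordan--Wigner strings are product unitaries.

\emph{Blocks with no preferred order.} Attach $k$ blocks of $m$ qubits as leaves to an empty central vertex. The hypothesis is now only that each single block has R\'enyi-$1/2$ entropy $O(\log n)$ with the rest. The algorithm runs in polynomial time on $\max\{m+O(\log n),\,O(k\log n)\}$ qubits. For $k=m=\sqrt n$, this is $O(\sqrt n\log n)$ qubits.

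\subsection{Time evolution}

For two blocks coupled with total strength $\omega$, evolution for time $t$ can be cut with sampling overhead $e^{4\omega t}$ \cite{Sun,HL}. Harrow and Lowe left open more precise bounds for many blocks, noting that it was unclear whether the overhead of that method grows exponentially with their number. The following bound needs no promise on entanglement.

\begin{corollary}\label{cor:evolution}
Let $H$ be a real combination of Pauli strings with weight $\alpha$. Suppose that, for each edge, the terms acting nontrivially on both sides have total weight at most $\omega$. For a product state $\psi_0$, $t\ge0$ and $0<\varepsilon\le1/2$, a $P$-modular algorithm with $P\coloneqq N(1+\alpha t)e^{\omega t}/\varepsilon$ returns a network within distance $\varepsilon$ of $e^{-iHt}\psi_0$.
\end{corollary}

\begin{proof}
The first-order Trotter formula with $O(1+\alpha^2t^2/\varepsilon)$ steps has error at most $\varepsilon/2$. Each of its gates has the form $\cos\theta\,I-i\sin\theta\,U$ for a Pauli string $U$, and so is a product sum of weight at most $2$. Fix an edge. A gate supported on one side preserves the sum of the Schmidt coefficients. By the triangle inequality for the trace norm, any other gate multiplies this sum by at most $1+\abs\theta$. Hence every intermediate state has $\chi\le e^{2\omega t}$. Apply Theorem~\ref{thm:circuit} with error $\varepsilon/2$.
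\end{proof}

The runtime is polynomial in the number of blocks, and its exponential factor involves only the worst single cut. For two blocks, our constant in the exponent is worse than that of \cite{HL}. However, Theorem~\ref{thm:circuit} remains polynomial at polynomially large times whenever the entanglement actually stays logarithmic.

\subsection{Role of the hypotheses}

With single-qubit blocks on a path, a $\poly(n)$-modular algorithm can be simulated classically in polynomial time. This limits how far the hypotheses can be relaxed.

Without the guiding state, Theorem~\ref{thm:energy} would solve classical Ising models, which are $\mathsf{NP}$-hard and have ground states with $\chi=1$. If the von Neumann entropy could replace the R\'enyi entropies of Remark~\ref{rem:renyi} in Theorem~\ref{thm:circuit}, all of $\mathsf{BQP}$ could be simulated classically. This is because circuits with very small von Neumann entropy across every cut are universal \cite{VdN}.

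As for the qubit count, every circuit on $m+O(\log n)$ qubits satisfies the hypothesis of Theorem~\ref{thm:circuit} with $r=\poly(n)$: take one block of $m$ qubits, followed by single qubits. So the logarithmic term cannot be removed without a general method for running arbitrary circuits on fewer qubits than they act on.

%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
%%%%%%%%%%%%%%%%%%%%

For guided ground states and for circuits, we have shown that weakly entangled blocks on a path or a bounded-degree tree can be handled in polynomial time by a quantum computer barely larger than one block. Several questions remain.

The most pressing is efficiency. Our analysis adds bond directions in every round, takes the smallest guaranteed step, and estimates matrices entry by entry. It would be valuable to know the best possible power of $\chi$, and the best constant in the logarithmic qubit overhead.

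Second, the blocks and the tree are part of the input. In chemistry, choosing them amounts to choosing orbitals and active spaces. We do not know whether a good choice can be found efficiently whenever one exists.

Third, our circuit theorem concerns pure states. A noisy circuit can be purified, but its classical correlations then count as entanglement. It is open which measure of mixed-state correlation controls the number of qubits needed.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of the readout proposition}\label{app:readout}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We use singular vector transformation \cite{GSLW} in the following form. Suppose a circuit block-encodes an injective matrix $A$ whose singular values are all at least $\beta$. Then the isometry $A(A^\dagger A)^{-1/2}$ can be applied to error $\theta'$, with the ancillas returned to $\ket0$ within that error, using $O(\beta^{-1}\log(1/\theta'))$ calls to the circuit and its inverse. The calls are separated by phase rotations on the ancillas, which need one additional qubit.

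\begin{proof}[Proof of Proposition~\ref{prop:readout}]
For the first claim, estimate $\ip x{Ux}$ and $\ip xx\ge1/4$ by Lemma~\ref{lem:contract}, and divide.

For the second, root the tree at the center and write $x=Jt$. Replace each $T_u$ by the isometry $\widehat T_u\coloneqq T_u(T_u^\dagger T_u)^{-1/2}$, and call the resulting frame matrix $\widehat J$. Since $\norm{T_u-\widehat T_u}\le\xi$, we have $\norm{J-\widehat J}\le K\xi$. The unit vector $\widehat Jt/\norm t$ is therefore within $2K\xi$ of $x/\norm x$. It remains to sample from this vector to error $\theta$.

\emph{Applying one isometry.} Given an input in the bond $e$ above $u$, run the circuit of the tensor at $u$ on other qubits. Project the input and the tensor's own register for $e$ onto a maximally entangled state. This block-encodes $T_u/(s\sqrt{D_e})$, whose singular values are at least $1/(2C^{3/2})$. Singular vector transformation then applies $\widehat T_u$ to error $\theta/K$, using $P^{O(1)}$ gates on $m_u+O(d_u\log P)$ qubits. Since $\norm t\ge\norm x\ge1/2$, the same method prepares $t/\norm t$.

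\emph{Scheduling.} Prepare $t/\norm t$ and visit the vertices in depth-first order. At each later vertex, apply its isometry to the incoming bond. At every vertex, measure the block, then reset the block and the ancillas for reuse. The measured qubits are not touched by later isometries, so measuring them early does not change the joint distribution. The implementation errors sum to at most $\theta$.

At each vertex, visit a child with the largest subtree last. Bonds are then left waiting at an ancestor only while we are inside one of its other children, whose subtree is at most half as large as the ancestor's. So at most $\log_2K$ ancestors have waiting bonds at any time, and each holds $O(\max_ud_u\cdot\log P)$ qubits. On a path, at most one bond is ever waiting. This gives both qubit counts.
\end{proof}

\end{document}
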